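# p-MEAN, q-MEDOID AND r-GIVEN CLUSTERING IN THE PLANE WITH PRESCRIBED CLUSTER SIZES: A POLYNOMIAL ALGORITHM FOR FIXED p, q AND UNBOUNDED r

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set of $N$ points in the plane is to be split into clusters of exactly prescribed sizes so as to minimize the total squared distance to the cluster centers. Among the centers, $p$ are means, $q$ are medoids and $r$ are given in advance. We prove that for all fixed $p$ and $q$ this problem is solvable exactly in strongly polynomial time, even when $r$ is a part of the input. The known enumeration methods are exponential in $r$ already for one mean. The algorithm rests on a bound, independent of $r$, on the number of optimal assignments that appear when $p$ centers move in the plane. We also prove that if the points have multiplicities written in binary, then the planar problem is NP-hard for one mean, no medoids and unbounded $r$.

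**Keywords:** Euclidean plane, mean, medoid, given centers, cluster cardinalities, exact algorithm, NP-hardness.

**MSC:** 90C27, 90B80, 68Q25, 52B55.

## 1. INTRODUCTION

This paper deals with sum-of-squares clustering in the plane when the cluster sizes are prescribed and all but a few centers are known beforehand. Our goal is to show that the known centers, however numerous, do not destroy polynomial solvability.

Pyatkin [1] distinguishes three kinds of centers. A *mean* may lie anywhere, a *medoid* must be an input point, and a *given* center is fixed by the input. In his motivating model the points are towns, the means and medoids are new sensors, and the given centers are sensors already installed. He completed the classification for two clusters in unbounded dimension: the problem is NP-hard if one of the centers is a mean (see also [2]), and polynomial otherwise. An approximation scheme for more clusters appears in [3].

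The sensor model itself suggests another regime. The towns lie in the plane and the new sensors are few, but the existing network is large. If the cluster sizes are arbitrary, this regime is easy. Each point needs to be compared only with its nearest given center, so it suffices to enumerate the sign patterns of polynomially many quadratic functions of the new centers. Prescribed sizes, which are usual in location-allocation models [4], change the situation. When a new center takes a point from an old one, the loss must be made up, and the reassignment may run through the whole network.

Optimal partitions with prescribed sizes are induced by power diagrams [5]. Enumeration of geometric partitions gives polynomial bounds when the dimension and the *total* number $k$ of clusters are fixed [6, 7, 8]. In the plane the bound is $N^{O(k)}$. As far as we know, no polynomial algorithm was available for unboundedly many given centers, even with a single mean.

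The closest question in computational geometry concerns least-squares partial matchings under translation. Rote [9] bounded the number of optimal matchings along a line by a polynomial, and Ben-Avraham et al. [10] obtained an exponential bound for the whole plane; see also [11]. For one mean our assignment subproblem has the same algebraic form. Our proof uses additional geometry of clustering and makes no claim about partial matchings.

The main result (Theorem 10) is an exact algorithm performing $N^{q+O(p^8)}$ operations for $p\ge1$ means, $q$ medoids and any number of given centers. Table 1 summarizes the situation, with new entries in bold.

Table 1: The planar problem with fixed numbers of means and medoids

| Number of given centers | Cluster sizes | Complexity |
|---|---|---|
| Fixed | Arbitrary or prescribed | Polynomial [6, 7] |
| Part of the input | Arbitrary | Polynomial (see above) |
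| Part of the input | Prescribed | **Strongly polynomial (Theorem 10)** |
| Part of the input | Prescribed, binary multiplicities | **NP-hard for one mean (Theorem 6)** |

The main proof uses tropical convex hulls [12] and Moreau envelopes [13], together with the classical principle that a function on the plane with few extrema has few saddles. The hardness proof borrows Zadeh's doubling of networks [14], applied to hardness in [15], and the coding of truth values by primes [16].

Section 2 formulates the problem and collects facts about assignments. Section 3 treats multiplicities. Section 4, the core of the paper, bounds the number of candidate partitions. Section 5 derives the algorithm, and Section 6 lists open questions.

## 2. PRELIMINARIES

Throughout, $p\ge1$ and $N\ge2$. Constants in $O(\cdot)$ are absolute.

**Problem 1.** *Given a multiset $\mathcal Y$ of $N$ points in $\mathbb Q^2$, centers $z_1,\dots,z_r\in\mathbb Q^2$, and positive integers $m_1,\dots,m_p,n_1,\dots,n_{r+q}$ with sum $N$, find $z_{r+1},\dots,z_{r+q}\in\mathcal Y$ and a partition of $\mathcal Y$ into clusters $\mathcal C_h$ of sizes $m_h$ and $\mathcal D_u$ of sizes $n_u$ minimizing*

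$$f=\sum_{h=1}^p\sum_{y\in\mathcal C_h}\|y-\overline y(\mathcal C_h)\|^2+\sum_{u=1}^{r+q}\sum_{y\in\mathcal D_u}\|y-z_u\|^2,$$

*where $\overline y(\mathcal C)$ is the centroid of $\mathcal C$.*

After trying all $N^q$ choices of medoids, we may treat them as given. So let $q=0$ until Section 5. For a partition put

$$a_h=\sum_{y\in\mathcal C_h}y,\qquad b=\sum_u\sum_{y\in\mathcal D_u}\langle y,z_u\rangle .$$

Let $\mathcal P\subset\mathbb R^{2p+1}$ be the convex hull of the vectors $(a_1,\dots,a_p,b)$ of all feasible partitions.

**Proposition 2.** *The value $f$ depends only on the vector of a partition, and its minimum is attained at a vertex of $\mathcal P$.*

*Proof.* Expanding the squares gives

$$f=\mathrm{const}-2b-\sum_h\|a_h\|^2/m_h, \tag{1}$$

which is a concave function on $\mathcal P$. □

Call the data *generic* if the coordinates of all points and given centers are algebraically independent real numbers. Generic data are used only for counting. We assume them in the rest of this section.

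Join each point $y\in\mathcal Y$ to each center $u$ by an edge of weight $\langle y,z_u\rangle$. Points and centers are called *nodes*. For a *price vector* $\pi\in\mathbb R^{\mathcal Y}$, attach to each point $y$ a *pendant* edge of weight $\pi_y$. An *assignment* is a set $x$ of edges containing one edge at each point and $n_u$ edges at each center $u$. Let $S(x)$ be the set of points whose pendant edges lie in $x$. These are the points left for the means.

An assignment is *optimal* for $\pi$ if it has maximum weight. Adding a constant to all prices does not affect optimality. The linear relaxation is a transportation problem and has integral vertices. By duality there are numbers $w_u$ such that an assignment, even a fractional one, is optimal exactly when it uses only *tight* edges. These are the edges at each $y$ that attain

$$\max\{\pi_y,\ \max_u(\langle y,z_u\rangle+w_u)\}. \tag{2}$$

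A cycle of tight edges would have zero alternating weight, which genericity forbids. So the tight edges form a forest.

Call an edge *loose* if it belongs to some but not all optimal assignments. Loose edges are tight. A *block* is the set of points whose pendant edges lie in one component of the forest of loose edges.

**Lemma 3.** *Let $K$ be a block for $\pi$.*

(a) *$K$ remains a block after any sufficiently small change of the prices outside $K$.*

(b) *If $X\subseteq\mathcal Y$ contains some but not all points of $K$, then $|S(x)\cap X|$ is not constant over the optimal assignments $x$.*

*Moreover, for any price vectors $\pi,\pi'$ the following hold.*

(c) *If $x,x'$ are optimal for $\pi,\pi'$ respectively, and $X$ is the set where $\pi'-\pi$ is maximal, then $|S(x')\cap X|\ge|S(x)\cap X|$.*

(d) *If $\pi$ has two optimal assignments, then it has a block with at least two points.*

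*Proof.* (a) Exchanging the parts of two optimal assignments on one component preserves feasibility and tightness. Hence the set of optimal assignments is a direct product over the components. A small change of prices selects those old optima that gain most from it. This puts no restriction on the factor corresponding to $K$.

(b) The average of all optimal assignments is positive on every loose edge. Take a path of loose edges between pendant edges at $K\cap X$ and at $K\setminus X$. Alternately add and subtract a small number along it. The result is optimal, and the total value on the pendant edges at $X$ has changed.

(c) The symmetric difference of $x$ and $x'$ splits into alternating cycles and paths. If the claim fails, one path joins some $i\in X\cap S(x)$ to some $j\in S(x')\setminus X$. Switching this path improves neither $x$ nor $x'$. The sum of these two inequalities is $\pi'_i-\pi_i\le\pi'_j-\pi_j$, a contradiction.

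(d) The symmetric difference of the two assignments is a nonempty forest of loose edges in which all nodes have even degree. Each of its nontrivial components therefore contains two pendant edges. □

Part (c) is the standard monotonicity of assignments, which also underlies [9].

## 3. COMPLEXITY RESULT

We first show that an algorithm has to depend on the total number of points, and not only on the number of their locations.

**Problem 4.** *Solve Problem 1 for $p=1$, $q=0$ when $\mathcal Y$ is given by locations and multiplicities, with multiplicities and cluster sizes written in binary. Copies of a point may go to different clusters.*

We need the Maxwell–Cremona lifting of a Tutte embedding.

**Lemma 5 (see [17]).** *For a simple plane triangulation one can compute in polynomial time a straight-line embedding with rational vertices $z_v$, and rational heights $\eta_v$, such that the piecewise linear interpolation of the heights is convex and bends along every interior edge.*

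For an interior edge $uv$, let $y_{uv}$ be the average of the gradients on the two adjacent triangles. Then $\langle y_{uv},z_o\rangle-\eta_o$ is maximal exactly for $o\in\{u,v\}$.

**Theorem 6.** *Problem 4 is NP-hard.*

*Proof.* Take a 3-SAT formula with $k$ clauses. Associate the first primes with its variables, and let $M$ be their product. An integer $j$ makes a variable true when its prime divides $j$. Every truth assignment arises from some $j\in[0,M]$.

Fix a clause. Let $\varphi(j)=1$ if $j$ violates it, and $\varphi(j)=0$ otherwise. This function is even, and the product $D_0$ of the primes of the clause is a period of it. A *network of range $D$* is a planar network, with source and sink on the outer face, whose integer flows have the values $j=0,\dots,D$ and minimum costs $j^2+\varphi(j)$.

For range $D_0$, take parallel unit arcs of costs $2j-1+\varphi(j)-\varphi(j-1)$, $j=1,\dots,D_0$. These costs are nondecreasing, as required.

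Suppose that a network with source $s$ and sink $t$ has range $D$, a multiple of $D_0$. Add a new source $s'$ and a new sink $t'$. Add arcs $s's$, $tt'$ of cost $0$ and arcs $s't$, $st'$ of cost $2D$, all of capacity $D$. They can be drawn as the new outer face. A flow of value $j$ sending $g$ units through the old network has $g\le\min(j,2D-j)$, and its least cost is

$$g^2+\varphi(g)+2D(j-g).$$

This is nonincreasing in $g\in\{0,\dots,D\}$. The value $g=\min(j,2D-j)$ is attainable and gives $j^2+\varphi(j)$. Thus the range has doubled.

Build networks of range at least $M$ for all clauses and join them in series, followed by one more arc $e_*$. Add a vertex $0$, an arc $e_1$ from $0$ to the beginning of this chain, and an arc $e_2$ from its end to $0$. These three arcs have capacity $M$.

Extend the underlying simple graph to a triangulation in which all its edges are interior. Apply Lemma 5, discard the auxiliary vertices, and translate so that $z_0=0$. Let $y_1\ne y_2$ be the points $y_{uv}$ of $e_1,e_2$. Multiply the costs in the clause networks by $\lambda=\|y_2-y_1\|^2/(kM)$. Give $e_*$ the cost $2\langle y_1,y_2-y_1\rangle$, and give $e_1,e_2$ zero cost.

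Now define the clustering instance, using a large number $\Lambda$. Vertex $0$ is the mean, and every other vertex $v$ is a given center at $\Lambda z_v$. The size of a cluster is the total capacity of the arcs leaving its vertex. An arc $uv$ of cost $\gamma$ gives the point

$$y_{uv}-\frac{\gamma\,(z_v-z_u)}{2\Lambda\|z_v-z_u\|^2},$$

with multiplicity equal to its capacity.

Since the sizes are prescribed, the sum of $\eta_o$ over all copies, where $o$ is the cluster of the copy, is constant. So, up to a constant, (1) equals $-2\Lambda\sum(\langle y_{uv},z_o\rangle-\eta_o)$ plus terms that are at most exponential in the input length, uniformly for $\Lambda\ge1$. Hence some $\Lambda$ of polynomial length forces every optimum to send each copy to an end of its arc.

Such partitions are exactly the integer circulations, the flow on an arc being the number of copies sent to its head. Moving a copy from $u$ to $v$ changes $-2b$ by $\gamma-2\Lambda(\eta_v-\eta_u)$, and the heights cancel in a circulation. If the circulation has value $j$, then the mean receives $M-j$ copies of $y_1$ and $j$ copies of $y_2$. The last term of (1) is then

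$$-M\|y_1\|^2-2j\langle y_1,y_2-y_1\rangle-k\lambda j^2 .$$

The arc $e_*$ cancels the linear term, and the clause networks cancel the quadratic one. Thus the best cost for the value $j$ is a known constant plus $\lambda$ times the number of clauses violated by $j$. □

## 4. THE NUMBER OF CANDIDATE PARTITIONS

**Theorem 7.** *For points in the plane and any number of given centers, $\mathcal P$ has at most $N^{O(p^7)}$ vertices.*

The idea is as follows. If the optimal assignment changes very often in a region of parameters, then some combination of prices from that region has a large block (Lemma 8). Planarity prevents two separated regions from having large blocks that branch in the same way (Lemma 9). There are only polynomially many ways to branch.

Until the proof of Theorem 7 the data are generic. A *parameter* $\theta=(t_1,\lambda_1,\dots,t_p,\lambda_p)\in\mathbb R^{3p}$ defines affine functions on the plane and a price vector:

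$$A_h^\theta(y)=\langle t_h,y\rangle+\lambda_h,\qquad \pi_y(\theta)=\max_hA_h^\theta(y).$$

Cut $\mathbb R^{3p}$ by the hyperplanes expressing the following conditions:

- $A_g^\theta(y)=A_h^\theta(y)$, for $g\ne h$ and $y\in\mathcal Y$;
- $\langle t_h-z_u,y-y'\rangle=0$, for distinct $y,y'\in\mathcal Y$;
- $t_h$ lies on the line through two given centers.

There are $N^{O(p)}$ open cells, called *chambers*. Fix one of them. It determines a partition of $\mathcal Y$ into sets $\mathcal Y_h$ on which $A_h^\theta$ is the largest function. In particular, $\pi(\theta)$ is linear on the chamber.

For a polytope $R$ in the chamber, let $\mathcal E(R)$ consist of all coordinatewise maxima of finitely many vectors $\pi(\theta)+\mu\mathbf 1$, where $\theta\in R$ and $\mu\in\mathbb R$. On $\mathcal E(R)$ each difference $\pi_k-\pi_l$ stays in the interval that it sweeps on $R$. One vector per coordinate suffices in a maximum, so $\mathcal E(R)$ is closed.

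Put $\kappa=16p^3+1$. Call $R$ *rich* if some $\pi\in\mathcal E(R)$ has a block with more than $\kappa$ points.

**Lemma 8.** *Let $R$ be defined by $N^{O(1)}$ inequalities and not be rich. For distinct $i,j\in\mathcal Y$, the difference $\pi_i(\theta)-\pi_j(\theta)$ takes at most $N^{O(p^6)}$ values on those $\theta\in R$ for which $i,j$ share a block.*

*Proof.* For such a value $c$, consider all $\pi\in\mathcal E(R)$ with $\pi_j=0$ and $\pi_i=c$ for which $i,j$ share a block. This set is nonempty and bounded. It is closed because optimality of an assignment is preserved in the limit. Choose its element $\pi$ with the largest sum of coordinates. Let $K$ be the block of $i,j$, and put $v=\pi|_K$. We have $|K|\le\kappa$, and the pair $(K,v)$ determines $c$.

For $l\in\mathcal Y$ define

$$g_l(v)=\max\{\pi_l(\theta)+\mu:\ \theta\in R,\ \ \pi_k(\theta)+\mu\le v_k\text{ for all }k\in K\}. \tag{3}$$

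Then $g(v)\in\mathcal E(R)$ and $g(v)\ge\pi$, with equality on $K$. We claim that $g(v)=\pi$. Otherwise let $\sigma>0$ be the largest coordinate of $g(v)-\pi$. For small $\varepsilon>0$, the maximum of $\pi$ and $g(v)-(\sigma-\varepsilon)\mathbf 1$ lies in $\mathcal E(R)$. It slightly raises some prices outside $K$ and none in $K$. By Lemma 3(a), this contradicts the choice of $\pi$.

Fix $K$, which can be done in $N^{O(\kappa)}$ ways. The linear program (3) has $3p+1$ variables. By duality, $g_l$ is the minimum of $N^{O(p)}$ affine functions of $v$, each having nonnegative coefficients with sum $1$. Comparing these functions, for all $l$, divides $\mathbb R^K$ into $N^{O(p\kappa)}$ faces. Fix the face containing $v$. All chosen vectors with this $K$ and this face satisfy

$$\pi_l=\beta_l+\sum_{k\in K}\alpha_{lk}v_k,\qquad \alpha_{lk}\ge0,\quad\sum_k\alpha_{lk}=1,$$

with common coefficients. For $l\in K$ we use the formula $\pi_l=v_l$.

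For $T\subseteq K$ let $X_T$ be the set of those $l$ for which $\alpha_{lk}=0$ whenever $k\notin T$. Then $X_T\cap K=T$. Let $f_T(v)$ be the minimum of $|S(x)\cap X_T|$ over the assignments optimal for $\pi$.

Take two distinct vectors $v,v'$ of our family. Since $v_j=v'_j=0$, the set $T$ where $v'-v$ is maximal is a proper subset of $K$. The difference $\pi'-\pi$ is maximal exactly on $X_T$. Lemma 3(b),(c) gives

$$f_T(v')>f_T(v). \tag{4}$$

Let $\nu_d$ be the largest size of a subfamily for which $K$ has a partition into $d$ parts such that all differences $v'-v$ are constant on each part. Clearly, $\nu_1\le1$. For $d\ge2$, divide such a subfamily into at most $(N+1)^d$ classes by the values $f_T$, where $T$ runs over the parts. Fix $v$ in a class. By (4), for every $v'$ in that class the difference $v'-v$ attains its maximum on at least two parts. Grouping the vectors $v'$ by such a pair of parts and merging the pair, we get

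$$\nu_d\le(N+1)^d\binom d2\nu_{d-1}.$$

So the family has at most $\nu_{|K|}\le N^{O(\kappa^2)}$ members, and the lemma follows. □

Call polytopes $R,R'$ in the chamber *separated* if for all distinct $k,l\in\mathcal Y$ the ranges of $\pi_k(\theta)-\pi_l(\theta)$ on $R$ and on $R'$ are disjoint. The *excess* of a forest is $\sum_v\max(\deg v-2,0)$. A tree with $d\ge2$ leaves has excess $d-2$.

**Lemma 9.** *Let $R,R'$ be separated, $\pi\in\mathcal E(R)$ and $\pi'\in\mathcal E(R')$. Then the forest $L$ of edges that are loose for both $\pi$ and $\pi'$ has excess less than $16p^3$.*

*Proof.* Primes mark the objects belonging to $\pi'$. Let $R_h$ be the projection of $R$ to the coordinates $t_h$.

*Step 1. A function on the plane.* Write $\pi=\max_k(\pi(\theta_k)+\mu_k\mathbf 1)$, take $w_u$ from (2), and define for $y\in\mathbb R^2$

$$\Phi(y)=\max\Big\{\max_{k,h}\big(A_h^{\theta_k}(y)+\mu_k\big),\ \max_u\big(\langle y,z_u\rangle+w_u\big)\Big\}.$$

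Let $\Gamma=\{(y,z):z\in\partial\Phi(y)\}$, and let $\Phi^*$ be the convex conjugate of $\Phi$. Each center has a tight edge, so $\Phi^*(z_u)=-w_u$. Thus an edge $yu$ is tight exactly when $(y,z_u)\in\Gamma$. If the pendant edge at $y\in\mathcal Y_h$ is tight, then $(y,t)\in\Gamma$ for some $t\in R_h$.

The Moreau envelope $\widetilde\Phi(s)=\min_y(\Phi(y)+\|s-y\|^2/2)$ satisfies

$$\langle y,z\rangle-\Phi^*(z)\ \le\ \widetilde\Phi(y+z)-\|z\|^2/2\ \le\ \Phi(y).$$

The right inequality follows from the definition, and the left one from Fenchel's inequality. Each is an equality exactly on $\Gamma$. The map $(y,z)\mapsto y+z$ is injective on $\Gamma$, since $y$ is the unique minimizer in the definition of $\widetilde\Phi(y+z)$. For $\Psi=\widetilde{\Phi'}-\widetilde\Phi$ we obtain

$$\Psi(y+z)\ge\ell(y,z):=\langle y,z\rangle-\Phi'^*(z)-\Phi(y),\quad\text{with equality exactly on }\Gamma\cap\Gamma'. \tag{5}$$

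The function $\ell$ is concave in each argument separately.

Define the *levels* of the nodes by $\delta(y)=\Phi'(y)-\Phi(y)$ and $\delta(u)=w'_u-w_u$. Direct substitution gives:

- if $yu$ is tight for $\pi$, then $\ell(y,z_u)=\delta(u)\le\delta(y)$;
- if $yu$ is tight for $\pi'$, then $\ell(y,z_u)=\delta(y)\le\delta(u)$.

In either case the two levels coincide exactly when the edge is tight for both vectors. Let $F$ be the forest of non-pendant edges tight for both. The level is constant on each component of $F$.

For an input point $y$ and a center $u$ put

$$Q_y=\{y+z:(y,z)\in\Gamma\cap\Gamma'\},\qquad Q_u=\{s+z_u:(s,z_u)\in\Gamma\cap\Gamma'\}.$$

These sets are convex, and $\Psi=\delta(v)$ on $Q_v$. By injectivity, two of them meet exactly when their nodes form an edge $yu$ of $F$. They then meet in the single point $y+z_u$, the *corner* of that edge. By genericity, no three corners in one set $Q_v$ are collinear. The *body* of a subtree of $F$ is the union of the sets $Q_v$ over its nodes. Bodies are polygonally connected, and different components have disjoint bodies.

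*Step 2. Joining points above a level.* Take distinct $y_1,y_2\in\mathcal Y_h$ and put $e=y_2-y_1$. On the segment $[y_1,y_2]$ the function $A_h^{\theta_k}$ dominates all $A_g^{\theta_k}$. Hence every slope of $\Phi$ along this segment is of the form $\langle z_u,e\rangle$, or $\langle t,e\rangle$ with $t\in R_h$. None of these numbers belongs to the interval $\langle R'_h,e\rangle$, by the definition of a chamber and by separation. So the segment contains a point $y^*$ such that

$$\text{for every }t\in R'_h,\ \ \langle\cdot,t\rangle-\Phi\ \text{ strictly increases from each end of the segment to }y^*. \tag{6}$$

The point $y^*$ may itself be an end.

Call $y\in\mathcal Y_h$ *special* if $\partial\Phi(y)$ meets $R'_h$ or $\partial\Phi'(y)$ meets $R_h$. If $\partial\Phi(y_i)$ meets $R'_h$, then (6) forces $y^*=y_i$. So at most one point of $\mathcal Y_h$ has this property. By symmetry, there are at most $2p$ special points in all.

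An *upper $\rho$-end of type $h$* is a pair $(y,t)\in\Gamma'$ with $y\in\mathcal Y_h$ and $t\in R'_h$ such that either $\delta(y)>\rho$, or $\delta(y)=\rho$ and $y$ is not special. For such a pair $\ell(y,t)=\delta(y)$.

We claim that the images $y_i+t_i$ of two upper $\rho$-ends of one type are joined by a polygonal path in $\{\Psi>\rho\}$. Take the image of the path

$$(y_1,t_1)\to(y^*,t_1)\to(y^*,t_2)\to(y_2,t_2),$$

where $y^*=y_1$ if $y_1=y_2$. By (6) and concavity, $\ell\ge\rho$ on this path. Equality is possible only when the first argument is some $y_i$ of level $\rho$. Such a point is not special, and the second argument lies in $R'_h$. So the pair is not in $\Gamma$, and (5) is strict. This proves the claim.

Interchanging $\pi$ and $\pi'$ defines *lower $\rho$-ends*. Those of one type are joined in $\{\Psi<\rho\}$.

*Step 3. Leaving a level.* Let $cv$ be a non-pendant edge of $L$; it belongs to $F$. Call the component of $F-cv$ containing $v$ a *branch*. Suppose that it has level $\rho$ and contains no special point. We claim that some polygonal path starts in its body, has $\Psi>\rho$ at all other points, and finishes at the image of an upper $\rho$-end. Call such a path *ascending*.

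For assignments $x,x'$ optimal for $\pi,\pi'$, direct the non-pendant edges of $x\setminus x'$ from centers to points, and those of $x'\setminus x$ from points to centers. Since $cv$ is loose for both vectors, we can choose $x,x'$ so that $c\to v$ is an arc. Levels do not decrease along arcs and stay equal only on edges of the forest $F$. So there is no directed cycle.

At each center the indegree equals the outdegree. Hence $c\to v$ extends to a directed path finishing at a point $y\in S(x')$. Let $y\in\mathcal Y_h$, and choose $t\in R'_h$ with $(y,t)\in\Gamma'$. All nodes of level $\rho$ on this path, starting from $v$, belong to the branch. Thus $(y,t)$ is an upper $\rho$-end.

Replace each edge $\bar yu$ of the path by the pair $(\bar y,z_u)$, append $(y,t)$, and join consecutive pairs by segments. Each segment corresponds to a node $o$ and keeps one argument fixed. At its two ends $\ell$ equals the level of the predecessor of $o$ and the level of $o$. By concavity and (5), $\Psi\ge\rho$ on the image of this polygonal path. Equality occurs only in sets $Q_o$ with $\delta(o)=\rho$, that is, in the body of the branch. We have $\Psi=\rho$ at the first point and $\Psi>\rho$ at the last. The part beginning at the last point with $\Psi=\rho$ is the required path.

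By symmetry, the branch also has a *descending* path to a lower $\rho$-end.

*Step 4. One component of $F$.* Say that a set $T$ *touches* a set $X$ if some nontrivial polygonal path starts in $T$ and has all its other points in $X$. A plane graph has no $K_{3,3}$ minor. Therefore:

(∗) There are no pairwise disjoint polygonally connected plane sets $T_1,T_2,T_3,T_0,U,V$ such that each of $T_1,T_2,T_3$ touches each of $T_0,U,V$.

Let $T_1,T_2,T_3$ be the bodies of three pairwise disjoint branches in one component of $F$. They always admit a suitable set $T_0$ in the body of the component. Indeed, take the smallest subtree containing their three defining edges. In the set $Q_v$ of each node of degree 2, join the two corners. At the node of degree 3, join the three corners to their centroid. Finally, remove the three tips of the resulting tripod.

Suppose that a component of level $\rho$ has more than $2p^2+2p$ pairwise disjoint branches. More than $2p^2$ of them contain no special point. Three of these have ascending paths of one type and descending paths of one type. Remove the starting points of these paths. By Step 2, the ascending paths can be joined into a set $U\subset\{\Psi>\rho\}$, and the descending ones into a set $V\subset\{\Psi<\rho\}$. This contradicts (∗).

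Consider the smallest subtree containing all non-pendant edges of $L$ in the component. Its leaves give pairwise disjoint branches. So these edges form a forest of excess at most $2p^2+2p-2$.

If the pendant edge at $y$ lies in $L$, then $\delta(y)=\pi'_y-\pi_y$. By separation these numbers are distinct for distinct $y$. Hence the component has at most one such point. Altogether, its nodes contribute at most $2p^2+2p-1$ to the excess of $L$.

*Step 5. The number of components.* Take a component of $F$, of level $\rho$, that contains no special point and has a node of degree at least 3 in $L$. We show that its body contains disjoint polygonally connected sets $T_0,T_1,T_2,T_3$ such that each of the last three touches $T_0$ and is the starting set of an ascending and a descending path.

If the node has three non-pendant edges in $L$, this follows from Steps 3 and 4. Otherwise it is a point $y\in\mathcal Y_h$ with edges $yu$, $yv$ and its pendant edge in $L$. Let $T_1,T_2$ be the bodies of the branches at $u$ and $v$. Choose $t\in R_h\cap\partial\Phi(y)$ and $t'\in R'_h\cap\partial\Phi'(y)$.

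By the definition of a chamber, $t$ and $t'$ lie strictly on one side of the line $z_uz_v$. So the triangles $z_uz_vt$ and $z_uz_vt'$ have a common interior point $z$, and $y+z\in Q_y$. Since $y$ is not special, the segment from $y+z$ to $y+t'$ leaves $Q_y$. On the corresponding pairs $\ell=\rho$, so by (5) the rest of this segment is an ascending path. In the same way, the segment to $y+t$ gives a descending path.

Let $T_3$ be the union of the parts of these two segments lying in $Q_y$. Let $T_0$ be the open segment between $y+z_u$ and $y+z_v$, together with the segment from its midpoint towards $y+z$, taken up to but excluding its first point in $T_3$. These sets have the required properties.

Now suppose that there are $2p-1$ such components. Order them by level, breaking ties arbitrarily. Start with $p$ singleton classes of types and scan the components from the highest to the lowest. At each component, merge the classes containing the types of its three ascending paths. At most $p-1$ components change the classes. Do the same from the lowest to the highest with the descending paths. Some component, of level $\rho$ say, changes nothing in either scan.

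By Step 2, its three ascending paths, without their starting points, can then be joined into a set $U$ using only $\{\Psi>\rho\}$ and the bodies of components higher in the order. Its descending paths can be joined into a set $V$ using only $\{\Psi<\rho\}$ and the bodies of components lower in the order. These sets are disjoint from each other and from the body of the chosen component. This again contradicts (∗).

Including those with special points, at most $(2p-2)+2p$ components contribute to the excess of $L$. So the excess is at most $(4p-2)(2p^2+2p-1)<16p^3$. □

*Proof of Theorem 7.* Every vertex of $\mathcal P$ is the unique maximizer of some function $\pm b+\sum_h\langle t_h,a_h\rangle$. Replacing all $z_u$ by $-z_u$ changes the sign of $b$, so it suffices to treat the plus sign.

Choose such a function for each vertex. Slightly perturb the data and these functions so that all coordinates become algebraically independent. Each function is now maximized by a unique partition, which was also optimal before the perturbation. Different vertices give different partitions. Thus it suffices to count the uniquely optimal partitions for generic data.

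For such a partition, strict complementary slackness gives numbers $\lambda_h,w_u$ with the following property: at every point $y$, the strictly largest of the values $A_h^\theta(y)$ and $\langle y,z_u\rangle+w_u$ is that of its own cluster. This persists near $\theta$. So the corresponding assignment $x$ is the unique optimum for $\pi(\theta)$ on an open subset of some chamber. The chamber and $x$ determine the partition, since $\mathcal C_h=S(x)\cap\mathcal Y_h$.

It remains to bound, in a fixed chamber, the number of linearity regions of the optimal weight as a function of $\theta$. On the relative interior of a facet between two regions, the set of optimal assignments is constant and has at least two members. By Lemma 3(d), some points $i\ne j$ share a block there. The difference $\pi_i-\pi_j$ is constant on the facet, being determined by the weights along a path of tight edges. So the facet lies in a hyperplane $\pi_i(\theta)-\pi_j(\theta)=c$. Fix $i,j$, and let $W$ be the number of these hyperplanes. We prove that $W\le N^{O(p^6)}$.

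In each hyperplane choose one parameter in the relative interior of such a facet. Do this so that each linear form $\pi_k-\pi_l$, $k\ne l$, takes $W$ distinct values. This is automatic for forms proportional to $\pi_i-\pi_j$, and holds for a generic choice for the others. Enclose the chosen parameters in a polytope $R_0$ inside the chamber, by moving the chamber inequalities slightly inwards and adding a bounding box.

Let $P=N^{O(p^3)}$ be the number of sets of at most $3\kappa$ edges, and put $s=2N^2(P+1)$. We may assume that $W\ge s$. For each of the $\binom N2$ forms, sort the chosen parameters and divide them into $s$ consecutive groups of size at most $2W/s$. Parameters lying in the same group for every form constitute a *class*. Classes lie in different cells of an arrangement of fewer than $sN^2$ hyperplanes, so there are at most $(sN^2)^{3p}$ of them.

Associate with a class the part of $R_0$ on which each form lies between its extreme values on the corresponding group. Classes sharing no group get separated polytopes.

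Suppose that the classes with rich polytopes contain at least $W/2$ parameters. The groups of one class contain at most $N^2W/s$ parameters in total. So a greedy choice gives at least $s/(2N^2)=P+1$ pairwise separated rich polytopes.

For each of them choose a price vector with a large block. Take the smallest tree of loose edges containing $\kappa+1$ pendant edges of this block. Its excess is $\kappa-1=16p^3$. The edges at its nodes of degree at least 3 form a forest with the same excess and at most $3\kappa$ edges. Two of the polytopes give the same forest, contrary to Lemma 9.

Hence at least $W/2$ parameters lie in classes whose polytopes are not rich. By Lemma 8,

$$W\le2(sN^2)^{3p}N^{O(p^6)}=N^{O(p^6)}.$$

Summing over $i,j$, all facets in the chamber lie in $N^{O(p^6)}$ hyperplanes. These cut $\mathbb R^{3p}$ into $N^{O(p^7)}$ cells. Since there are $N^{O(p)}$ chambers, the theorem follows. □

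## 5. EXACT ALGORITHM

None of the constructions of Section 4 has to be computed. We only list the vertices of $\mathcal P$ by the usual incremental convex hull method [18].

A linear function on $\mathcal P$ is maximized by solving an $N\times N$ assignment problem, in which each cluster is repeated according to its size. Break ties lexicographically by the coordinates of $\mathcal P$, which amounts to running the Hungarian method with vector-valued weights. The result is a vertex of $\mathcal P$ together with a partition representing it. Call this a *query*.

**Algorithm A: Finding an Optimal Solution to Problem 1**

Step 0: For each choice of the medoids, add them to the given centers and perform Steps 1–4.

Step 1: Make any query, and let $\mathcal V$ consist of the vertex found.

Step 2: Describe $\operatorname{conv}\mathcal V$ by linear inequalities, writing each equation of its affine hull as two inequalities.

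Step 3: Query the linear function of each inequality. If an answer violates its inequality, add this vertex to $\mathcal V$ and return to Step 2.

Step 4: Compute $f$ for the partitions representing the elements of $\mathcal V$.

Step 5: Output the best solution found.

**Theorem 10.** *Algorithm A solves Problem 1 exactly in $N^{q+O(p^8)}$ arithmetic operations and comparisons, for any number $r$ of given centers. For fixed $p$ and $q$ it is strongly polynomial.*

*Proof.* When Step 3 finds no violation, $\operatorname{conv}\mathcal V=\mathcal P$. So the output is optimal by Proposition 2.

Each return to Step 2 adds a new vertex of $\mathcal P$. By Theorem 7 this happens at most $N^{O(p^7)}$ times for each choice of medoids. Examining all subsets of at most $2p+1$ vertices, we perform Steps 2 and 3 with $(N|\mathcal V|)^{O(p)}$ operations. This gives the stated bound.

For fixed $p$, the coefficients of the inequalities are determinants of bounded order in the coordinates of vertices of $\mathcal P$. Hence all numbers have polynomial length. □

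**Remark 11.** Since $\mathcal Y$ may be a multiset, Algorithm A solves Problem 4 in pseudo-polynomial time. By Theorem 6, this cannot be improved to polynomial time unless P = NP.

**Remark 12.** Theorem 10 also holds if every medoid must belong to its own cluster. In Step 0, remove the chosen points from $\mathcal Y$, decrease the sizes of their clusters by one, and drop the clusters of size zero.

## 6. CONCLUSIONS

We have shown that in the plane a fixed number of means and medoids can be added optimally, in strongly polynomial time, to any system of given centers when all cluster sizes are prescribed. With binary multiplicities the same problem is NP-hard, though only in the weak sense.

The exponent obtained is large and is probably far from the truth. The proof depends on planarity and on the sizes of the given clusters being exact. It does not cover higher dimensions, or given centers that have only upper bounds on their loads.
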